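# No Polynomial-Size Linear Program Approximates Vertex Cover within a Factor $2-\omega(\log\log n/\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazzi, Fiorini, Pokutta and Svensson proved that small linear programming (LP) relaxations of vertex cover have integrality gap $2-o(1)$. We determine the $o(1)$ term. On an explicit $n$-vertex graph, every LP relaxation of size $n^r$ has integrality gap at least $2-O(r\log\log n/\log n)$. For polynomial size this matches, up to the constant, the 1985 guarantee of Bar-Yehuda and Even and of Monien and Speckenmeyer. We also show that gap $2-\epsilon$ requires size $2^{n^{\Omega(\epsilon/\log(1/\epsilon))}}$, for all $\epsilon$ down to order $\log\log n/\log n$. In particular, no LP of quasi-polynomial size matches the semidefinite relaxation of Karakostas.

**Keywords:** Extended formulations, Integrality gaps, Linear programming, Sherali–Adams hierarchy, Vertex cover.

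## 1 Introduction

Vertex cover asks for a cheapest set of vertices that meets every edge of a graph $G=(V,E)$. Its standard relaxation has the constraints
$$x_u+x_v\ge 1\quad(uv\in E),\qquad 0\le x_v\le 1\quad(v\in V),\tag{1.1}$$
and approximates the problem within a factor 2.

Improvements on this factor concern the lower-order term. Bar-Yehuda and Even [3] and Monien and Speckenmeyer [17] obtained the ratio $2-\Omega(\log\log n/\log n)$. The same ratio is achieved by a polynomial-size LP, namely (1.1) with the odd cycle inequalities. Karakostas [13] reached $2-\Omega(1/\sqrt{\log n})$ with a semidefinite program (SDP).

Bazzi, Fiorini, Pokutta and Svensson [4] showed that every LP relaxation of size $n^{o(\log n/\log\log n)}$ has gap $2-o(1)$. This leaves open whether some small LP is substantially better than the odd cycle inequalities, or even as good as the SDP. We show that no polynomial-size LP is.

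### Contribution

We use the model of [4, 5, 7]. An *LP relaxation* of vertex cover on $G$ consists of:

- a system $Ax\ge b$ in any number of variables;
- a feasible point $x^U$ for each vertex cover $U$;
- for each cost vector, an affine function whose value at each $x^U$ is the cost of $U$.

Its *size* is the number of inequalities. Its *integrality gap* is the least $\rho$ such that, for all costs, the cheapest cover costs at most $\rho$ times the LP minimum. The LP may depend on $G$ in any way. Logarithms are to base 2.

**Theorem 1.1.** *There are constants $c_0,C_0>0$ and, for every large $n$, an explicit $n$-vertex graph $G_n$ with the following property. Let $0<\epsilon\le1/2$ satisfy*
$$\lambda:=\frac{\epsilon\log n}{\log(1/\epsilon)}\ge C_0 .$$
*Then every LP relaxation of vertex cover on $G_n$ with integrality gap at most $2-\epsilon$, even just for 0/1 costs, has size at least*
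$$\max\left\{n^{c_0\lambda},\ 2^{2^{c_0\lambda}}\right\}.$$

The hypothesis holds whenever $\epsilon\ge C_0\log\log n/\log n$. Solving for $\epsilon$, and using the upper bound recalled in Section 5, gives the following.

**Corollary 1.2.**

1. *For $r\ge1$, every LP relaxation of size $n^r$ on $G_n$ has gap at least $2-O(r\log\log n/\log n)$. Hence the best worst-case gap of polynomial-size LP relaxations is $2-\Theta(\log\log n/\log n)$.*
2. *Every LP relaxation of quasi-polynomial size on $G_n$ has gap at least $2-O((\log\log n)^2/\log n)$.*
3. *Every LP relaxation on $G_n$ with gap $2-\Omega(1/\sqrt{\log n})$ has size $2^{2^{\Omega(\sqrt{\log n}/\log\log n)}}$.*

Part 2 covers all the sizes treated in [4]. It determines the $o(1)$ term there within a factor $O(\log\log n)$.

### Related work

Gaps of $2-\epsilon$ for LP hierarchies were proved by Arora, Bollobás, Lovász and Tourlakis [1] and by Schoenebeck, Trevisan and Tulsiani [22]. Charikar, Makarychev and Makarychev [8] proved them for the Sherali–Adams hierarchy.

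Chan, Lee, Raghavendra and Steurer [7] turned Sherali–Adams gaps for constraint satisfaction problems (CSPs) into bounds for all LPs. The proof in [4] combines this with [8], the one free bit test of Bansal and Khot [2], and the reductions of Braun, Pokutta and Zink [5].

The lifting theorem of Kothari, Meka and Raghavendra [16] raises the size bound of [4] to $2^{n^{c(\epsilon)}}$ for each fixed $\epsilon$. This is the closest earlier result. Theorem 1.1 recovers it with $c(\epsilon)=\Omega(\epsilon/\log(1/\epsilon))$, and it remains valid down to the order of $\epsilon$ at which polynomial-size LPs exist.

Recently, Kothari and Lin [15] proved nearly exponential SDP size bounds for CSPs. Pelleriti and Pokutta [21] proved a $2^{\Omega(n)}$ bound for LPs and SDPs that approximate vertex cover within a factor below $7/6$. A preprint of OpenAI [20] proves NP-hardness of every fixed factor below 2. These statements concern fixed factors and do not determine the lower-order term.

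### Outline

As in [4], we pass from a one free bit CSP (1F-CSP) to vertex cover through an FGLSS graph [10]. To obtain the exact rate, we must avoid three losses.

1. *Arity.* We use random instances of arity $t=O(\log(1/\epsilon))$, and need neither unique games nor long codes (Section 2).
2. *Completeness.* As in [8, 9, 11], our local distributions propagate values inside random pieces of a sparse instance. The Gaussian rounding of [8] loses a square root. We instead truncate a percolation process, in two different ways (Section 3).
3. *Size of the graph.* The universal FGLSS graph contains every $t$-tuple of variables, which multiplies $\log n$ by $t$. We allow only the lines of an affine plane as scopes, and prove a lifting theorem for this sparse family (Section 4).

The lifting argument borrows the truncation of slack functions from [7] and the idea of a maximal conditioning from [12, 16]. Brown-Cohen and Raghavendra [6] earlier proved LP lower bounds directly for random CSPs.

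## 2 Preliminaries

Let $q$ be a large prime and $t$ an integer with $8\le t\le3\log\log q$. Put
$$\delta=2^{3-t},\qquad \mu=\frac{\delta}{10},\qquad L=\Big\lfloor\frac{\log q}{100t}\Big\rfloor,\qquad M=q^{1/(16t)} .$$
All estimates are for $q\to\infty$, uniformly in $t$. Note that $t\mu\le1/40$, that $L\to\infty$, and that $M$ exceeds every fixed power of $\log q$.

### 2.1 A one free bit CSP

The set of variables is $X=[t]\times\mathbb F_q$. A *line* is a set $\{(i,\alpha i+\beta):i\in[t]\}$ with $\alpha,\beta\in\mathbb F_q$. There are $q^2$ lines. Each variable lies on $q$ of them, and two variables share at most one.

A *constraint* is a partial assignment $c\in\{\pm1\}^{X_c}$ whose domain $X_c$ is a line. An assignment $y\in\{\pm1\}^X$ satisfies $c$ if $y|_{X_c}\in\{c,-c\}$. An *instance* $H$ is a set of constraints. We write $\mathrm{Val}_H(y)$ for the fraction satisfied by $y$, and $\mathrm{OPT}(H)$ for its maximum. A *sign change* $\xi\in\{\pm1\}^X$ acts on constraints and instances by coordinatewise multiplication.

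We identify $H$ with its bipartite variable–constraint incidence graph. The *length* of a cycle, or of a walk between variables, counts its constraint nodes. A *short path* is a path of length at most $L$ between two distinct variables.

### 2.2 Random instances

Call $H$ *good* if:

- **(G1)** $H\neq\emptyset$ and $\mathrm{OPT}(H)\le\delta$;
- **(G2)** $H$ has no cycle of length at most $8L$;
- **(G3)** every subgraph with $v$ nodes, $1\le v\le q^{1/10}$, has fewer than $(1+1/L)v$ edges.

By (G2), the constraints of a good instance have distinct lines. Let $p=2^t/q$.

**Lemma 2.1.** *There is a distribution on good instances, invariant under sign changes, such that $\Pr[H'\subseteq H]\le2p^{|H'|}$ for every set $H'$ of constraints.*

*Proof.* Include each constraint independently with probability $p$. Then delete all constraints on cycles of length at most $8L$. It suffices to show that the result is good with probability $1-o(1)$, and to condition on this event.

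The sum of $p^j$ over all possible paths of length $j$ between two given variables is at most
$$(t4^t)^{j-1}4^t/q,\tag{2.1}$$
because the last line is determined by two of its points. The same bound holds for cycles through a given variable. So the expected number of deleted constraints is at most $\sum_{j\le8L}j(t4^t)^j\le q^{1/4}$. With probability $1-o(1)$, at least $4^tq/2$ constraints remain.

A fixed $y$ satisfies $2^{t+1}q$ sampled constraints in expectation. It satisfies twice as many with probability at most $\exp(-2^{t+1}q/3)$. A union bound over the $2^{tq}$ assignments gives (G1).

Now consider a minimal subgraph violating (G3). It is connected and has $v+x$ edges, where $x=\lceil v/L\rceil$. By (G2), $v>16L$. Hence all its subgraphs have fewer than $1.2$ edges per node. Each nonempty one therefore has a constraint of degree at most 2 or a variable of degree at most 1.

So the nodes can be ordered such that each constraint has $b\le2$ earlier neighbours and each variable has $b\le1$. Embed the nodes in this order. A constraint contributes a factor at most $2^tq^{2-b}p=4^tq^{1-b}$ to the expected number of copies, and a variable at most $tq^{1-b}$. The expected number of copies is thus at most $4^{tv}q^{-x}$.

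There are at most $2\cdot4^vv^{2x+2}$ such graphs: choose a spanning tree, the sides and the extra edges. Since $v\le Lx$ and $v\le q^{1/10}$, the total for each $v$ is at most $2q^{(0.03+0.4-1)x}\le q^{-1/2}$. Summing over $v$ gives $o(1)$. ∎

From now on, $H$ is drawn from this distribution.

Let $U\subseteq X$. A point of $U$ is *linked* if a short path of $H$ joins it to another point of $U$. An *ear sequence* for $U$ is a sequence of short paths of $H$, no two sharing a constraint, in which each end of each path lies in $U$ or on the line of a constraint of an earlier path. Let $\tau_H(U)$ be the largest number of paths in an ear sequence. It is monotone in $U$.

**Lemma 2.2.** *(a) The linked points of $U$ are covered by the lines of at most $2\tau_H(U)$ constraints of $H$.*

*(b) If $|U|\le q^{1/10}$ and $0\le j\le q^{1/10}$, then $\Pr[\tau_H(U)\ge j]\le q^{-j/2}$.*

*Proof.* (a) Take a longest ear sequence and a linked point $v$. Suppose that $v$ lies on no constraint of the sequence. Follow a short path from $v$ towards another point of $U$, and stop at the first later variable that is in $U$ or on such a constraint. This is a further ear, which is impossible.

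So $v$ lies on a constraint of some ear $v_0c_1v_1\cdots c_jv_j$. Let $c_i$ be the first such constraint. If $1<i<j$, the ear could be replaced by the two ears $v_0c_1\cdots c_iv$ and $v_ic_{i+1}\cdots v_j$. Hence the first and last constraints of the ears cover all linked points.

(b) Round $j$ up to an integer. Given the earlier ears, there are at most $(|U|+jLt)^2\le q^{1/4}$ choices for the ends of the next one. By (2.1), the possible short paths with given ends have total weight at most $2^{3tL}/q\le q^{-0.97}$. For $j\ge1$, Lemma 2.1 bounds the probability by $2q^{-0.72j}\le q^{-j/2}$. ∎

### 2.3 Local solutions

Write $\chi_T(y)=\prod_{v\in T}y_v$. For functions of $y$, the symbol $\mathbb E$ denotes the uniform average.

Let $\tilde{\mathbb E}_H$ be a linear functional on functions of $y$. It is *positive on $U$* if it is nonnegative on all nonnegative functions of $y|_U$. A set is *active* if it is a union of sets $T$ with $\tilde{\mathbb E}_H\chi_T\ne0$. We need Sherali–Adams solutions in which a fixed set is rarely active.

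**Definition 2.3.** Let $k$ be an integer with $10t\le k\le M^{1/10}$. A *$k$-local solution* assigns a functional $\tilde{\mathbb E}_H$ to each good $H$, such that:

- **(P1)** $\tilde{\mathbb E}_H1=1$ and $\tilde{\mathbb E}_H\mathrm{Val}_H\ge1-\delta$. Also $|\tilde{\mathbb E}_H\chi_T|\le1$ for all $T$, and $\tilde{\mathbb E}_H\chi_T=0$ for $|T|>k$.
- **(P2)** $\tilde{\mathbb E}_{\xi H}\chi_T=\chi_T(\xi)\,\tilde{\mathbb E}_H\chi_T$ for every sign change $\xi$.
- **(P3)** $\Pr[U\text{ is active}]\le M^{-2|U|}$ whenever $|U|\le2k$.
- **(P4)** $\Pr[\tilde{\mathbb E}_H\text{ is not positive on }U]\le M^{-k}$ whenever $|U|\le k$.

## 3 Sherali–Adams Integrality Gaps for 1F-CSP

This section proves two theorems. They give the two size bounds of Theorem 1.1.

**Theorem 3.1.** *If $\kappa=\lfloor\mu L/8\rfloor\ge10$, there is a $k$-local solution with $k=\kappa t$.*

**Theorem 3.2.** *Let $\ell=\lfloor L/100\rfloor$ and $k=\lfloor e^{\mu\ell/50}\rfloor$. If $k\ge\log^4q$, there is a $k$-local solution.*

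In both cases $10t\le k\le M^{1/10}$. For the second, use $M\ge2^{6L}$.

### 3.1 Rounding and clusters

**Rounding.** A *literal* is an element of $X\times\{\pm1\}$, so a constraint is a set of literals. Put $U^\pm=U\times\{\pm1\}$.

For each good $H$ we shall give a family $\mathcal D_H$ of sets of at most $k$ variables. It will be closed under subsets and contain the lines of $H$. For each $U\in\mathcal D_H$ we shall give a measure $\nu_U$ with positive mass on every nonempty subset of $U^\pm$. Mass on the empty set is always discarded.

The measures will be *consistent*: for $U'\subseteq U$, the map $Y\mapsto Y\cap U'^\pm$ takes $\nu_U$ to $\nu_{U'}$. For example, the uniform distributions $\mathrm{unif}_U$ on subsets of $U^\pm$ are consistent.

We round as Kleinberg and Tardos do [14]. Draw sets independently in proportion to $\nu_U$. Give each $v\in U$ its sign in the first set that contains exactly one literal of $v$. This yields distributions on $\{\pm1\}^U$ with consistent marginals. Let $\tilde{\mathbb E}_H\chi_T$ be the expectation of $\chi_T$ if $T\in\mathcal D_H$, and 0 otherwise. Then $\tilde{\mathbb E}_H$ is positive on every $U\in\mathcal D_H$. Moreover:

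$(*)$ If $\nu_T$ is invariant under exchanging the two literals of some $v\in T$, then $\tilde{\mathbb E}_H\chi_T=0$.

Both constructions commute with sign changes, which gives (P2). To obtain (P1) and (P3), it suffices to check two properties.

- **Value.** For $c\in H$, the sets $c$ and $-c$ carry at least a $1-\delta$ fraction of $\nu_{X_c}$.
- **Linking.** At least half the points of every active set $U$ with $|U|\le2k$ are linked.

Indeed, by Lemma 2.2(a) an active $U$ then has $\tau_H(U)\ge|U|/(4t)$. By Lemma 2.2(b), this has probability at most $q^{-|U|/(8t)}=M^{-2|U|}$.

**Trees.** Let $K$ be a subgraph of $H$ in which every constraint has degree at least 2. A *$K$-tree* is a finite tree with a homomorphism to $K$ that is injective on each neighbourhood, in which all constraint nodes have degree at least 2. Its variable nodes carry signs. Around each constraint node $c$, the signs must agree with $c$ or with $-c$. Thus each variable node represents a literal.

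We count $K$-trees up to isomorphism. They have no nontrivial automorphisms: an automorphism preserves the bipartition, so it fixes a central node, and then it fixes all nodes by local injectivity.

For a literal $u$, let $\mathbb T_u$ be the tree of nonbacktracking walks in $K$ from its variable, with signs propagated from $u$. A $K$-tree rooted at a node representing $u$ is a finite subtree of $\mathbb T_u$.

**Percolation.** Let $0<\theta<1$. Each constraint node of $\mathbb T_u$ independently partitions its neighbours:

- into one block, with probability $\theta^2$;
- into at most two blocks by independent fair coins, with probability $2\theta(1-\theta)$;
- into singletons, with probability $(1-\theta)^2$.

Two given neighbours share a block with probability exactly $\theta$. Let $\pi_c(B)$ be the probability that $B$ is a block at $c$. Joining the variables in each block produces *clusters*. Finite clusters are $K$-trees, and we call their variable nodes *particles*.

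A *port* of a cluster $C$ is a pair $(x,c)$, where $x$ is a particle and $c$ is a neighbour of $x$ in $K$ that $C$ does not use at $x$. The probability that $C$ is the cluster of the root is
$$w(C)=\prod_{c\in C}\pi_c(\text{neighbours of $c$ in }C)\prod_{\text{ports }(x,c)}\pi_c(\{x\}).$$
This does not depend on which particle is the root. The probability that the cluster of the root contains a given rooted $K$-tree $F$ is
$$\pi(F)=\prod_{c\in F}\Big(\theta^2+2\theta(1-\theta)2^{1-\deg_Fc}\Big).$$
This does not depend on $K$. Finally, the *trace* of a cluster on $U$ is the set of literals in $U^\pm$ that its particles represent.

### 3.2 Proof of Theorem 3.1

Let $\mathcal D_H=\{U:|U|\le k,\ \tau_H(U)\le\kappa\}$. By (G2), each line of $H$ has $\tau_H=1$. By Lemma 2.2(b), a fixed $U$ with $|U|\le k$ lies outside $\mathcal D_H$ with probability at most $q^{-\kappa/2}\le M^{-k}$. This gives (P4).

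Put $h=8\kappa\le\mu L$ and $f(x)=\max(0,1-x/L)^h$. Define a linear functional on polynomials in $\theta$ by $\Lambda[\theta^i]=f(i)$. It vanishes on multiples of $\theta^L$. The function $f^{(h-1)}$ is absolutely continuous, and $(-1)^jf^{(j)}\ge0$ almost everywhere for $j\le h$. Taking finite differences gives
$$\Lambda[\theta^i(1-\theta)^j]\ge0\qquad(j\le h).\tag{3.1}$$

For $U\in\mathcal D_H$, let $K$ be the union of $U$ and all short paths between its points. Define
$$\nu_U(Y)=\sum_{C\text{ with trace }Y}\Lambda[w(C)]+\mu\,\mathrm{unif}_U(Y).$$
Each constraint node of $C$ contributes a multiple of $\theta$ to $w(C)$. So only clusters with fewer than $L$ constraint nodes matter. By (G2), these are subtrees of $K$.

**Nonnegativity.** Fix such a cluster $C$ and a particle $x_0$. By (G2), the part of $H$ within length $2L+1$ of $x_0$ is a tree. Root it at $x_0$. Let $\mathcal C$ be a set of at most $2\kappa$ constraints covering the linked points, as in Lemma 2.2(a).

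Let $c$ be a constraint of $C$ or of a port, and let $x$ be a child of $c$ in $K$. The edge $cx$ lies on a short path between points of $U$. So there is a linked point at or below $x$. Hence $\mathcal C$ contains $c$ or a constraint below $x$.

The constraints of the ports are distinct, and none is below another. So there are at most $2\kappa$ ports. A constraint of $C$ with degree at least 3 in $K$ either belongs to $\mathcal C$ or has members of $\mathcal C$ below two different children. So there are at most $4\kappa$ such constraints. Every other constraint of $C$ contributes exactly $\theta$ to $w(C)$.

Thus $w(C)$ is a nonnegative combination of terms $\theta^i(1-\theta)^j$ with $j\le2\cdot2\kappa+4\kappa=h$. By (3.1), $\Lambda[w(C)]\ge0$.

**Consistency.** Let $\emptyset\ne A\subseteq U^\pm$. Let $F_A$ be the union of the variables of $A$ and the short paths between them. These paths are unique by (G2). So any relevant cluster whose trace contains $A$ contains $F_A$. There is no such cluster unless $F_A$ is a tree with fewer than $L$ constraints that admits the signs of $A$.

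In that case, the sum of $w(C)$ over these clusters differs from $\pi(F_A)$ by the probability that the cluster contains $F_A$ and has at least $L$ constraint nodes. This difference is a polynomial of order $O(\theta^L)$ as $\theta\to0$, so $\Lambda$ annihilates it. The clusters therefore give mass $\Lambda[\pi(F_A)]$ to $\{Y:Y\supseteq A\}$, whatever $U$ is. Consistency follows by inclusion–exclusion.

**Value.** For $U=X_c$, the graph $K$ is the star of $c$. The one-block case gives mass $2\Lambda[\theta^2]\ge2-4\mu$ to $c$ and $-c$ together. All remaining mass is at most
$$2\big(4\Lambda[\theta(1-\theta)]+t\Lambda[(1-\theta)^2]\big)+\mu\le8\mu+2t\mu^2+\mu\le\delta .$$

**Linking.** A point of $T$ that is not linked is isolated in the graph $K$ of $T$, so $(*)$ applies. Hence every point of an active set is linked. ∎

### 3.3 Proof of Theorem 3.2

Let $\mathcal D_H$ consist of all sets of size at most $k$, so that (P4) is automatic. Fix $\theta=1-\mu$ and $Q=k^2$. Then $k\ge\max(8\ell,1/\mu)$ and $\theta^\ell\le Q^{-25}$.

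We cancel the long-range correlations of percolation by adding rare jumps with signed weights. We then show that independent clusters absorb the negative weights.

**Step 1: cores.** A path in a graph is *bare* if its inner nodes have degree 2 and lie outside $U$. A *$U$-core* is a subgraph of $H$ containing $U$, in which all nodes outside $U$ have degree at least 2 and no bare path has more than $2\ell$ edges. It is *small* if it has at most $q^{1/10}$ nodes.

**Lemma 3.3.** *Let $|U|\le2k$.*

*(a) A small $U$-core has at most $8\ell|U|$ nodes.*

*(b) If it has no isolated node, then at least half the points of $U$ are joined, inside the core, by a short path to another point of $U$.*

*(c) There is a largest small $U$-core $K(U)$, and it is monotone in $U$. For $c\in H$, the core $K(X_c)$ is the star of $c$.*

*Proof.* (a) Suppose the core has $v\ge1$ nodes, of which $z$ are in $U$ or have degree at least 3. By (G2), its edges split into $b$ bare paths between these $z$ nodes. Counting degrees gives $z\le|U|+2b/3$, and (G3) gives $b-z<v/L$. Hence $b\le3|U|+3v/L$, and
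$$v\le z+(2\ell-1)b\le|U|+2\ell b\le7\ell|U|+0.06v .$$

(b) From each point that is not so joined, a nonbacktracking walk in the core can be continued for $L$ edges. These walks are pairwise disjoint paths. By (a), there are at most $8\ell|U|/L\le|U|/2$ of them.

(c) A union of two $U$-cores is a $U$-core, since a bare path of the union lies in whichever core contains its first edge. By (a), a union of two small cores is small. So $K(U)$ exists. Adding new points to $U$ and to a core leaves it a core, which gives monotonicity.

The star of $c$ is an $X_c$-core. Delete $c$ from $K(X_c)$, and then delete the isolated nodes. The result is a $U'$-core for some $U'\subseteq X_c$. By (b) and (G2), $U'=\emptyset$. By (a), nothing remains. ∎

**Step 2: a signed branching process.** Fix $U\in\mathcal D_H$ and put $K=K(U)$, which has at most $Q$ nodes. Set
$$\Gamma(i\ell)=-\theta^{i\ell},\qquad\Gamma(i\ell+1)=\theta^{i\ell+1}\qquad(i\ge1),$$
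and $\Gamma(j)=0$ for all other $j$. These values are chosen so that
$$\frac1{1-\theta z-\sum_j\Gamma(j)z^j}=\sum_{0\le j<\ell}\theta^jz^j .\tag{3.2}$$

By (G2), the nonbacktracking walks in $K$ of length at most $\ell$ from a given variable have distinct ends. So at most $Q^{i+1}$ nonbacktracking walks from it have length in $[i\ell,(i+1)\ell)$. Summing over all these walks,
$$\sum\theta^{\text{length}}\le2Q,\qquad\sum|\Gamma(\text{length})|\le\eta:=Q^{-22}.\tag{3.3}$$

Start with one particle at the root of $\mathbb T_u$. Each particle $x$ makes one of the following choices, independently for each child constraint $c$.

- A *step*: it creates particles at a set $B$ of children of $c$, with weight $\pi_c(B\cup\{x\})$.
- A *jump*: it creates one particle at a variable node $x'$ below $c$, with weight $\Gamma(d(x,x'))$. Here $d$ denotes length.
- For each such $x'$, a compensating choice: it creates nothing, with weight $-\Gamma(d(x,x'))$.

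These weights sum to 1, and the weight of an outcome is the product over its choices. The total weight $\rho(x,c)$ of creating nothing satisfies $\rho(x,c)\ge\mu^2-\eta\ge\mu^2/2$.

Put $\beta=Q^{-4}$. Let $m(x)$ be the sum of $\theta^{d(x,x')}$ over the variable nodes $x'$ at or below $x$, so that $1\le m(x)\le2Q$. Let $Z_D(x)$ be the sum of $|\text{weight}|\cdot e^{\beta\cdot\#\text{particles}}$ over the outcomes of $D$ generations started at $x$. We claim that
$$Z_D(x)\le e^{2\beta m(x)}\le2.\tag{3.4}$$

This is clear for $D=0$. For the induction, note that a step includes each child of $c$ with probability $\theta$. Also $2\beta\sum m(x')\le5\beta Q$, where the sum is over the children of $c$. Using $e^a\le1+a+a^2$ for $0\le a\le1$, the constraint $c$ contributes a factor at most
$$1+2\beta\theta\sum_{x'\text{ child of }c}m(x')+25\beta^2Q^2+3\eta .$$
Multiplying over the at most $Q$ child constraints gives
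$$Z_{D+1}(x)\le\exp\big(\beta+2\beta(m(x)-1)+25\beta^2Q^3+3\eta Q\big)\le e^{2\beta m(x)} .$$
This proves (3.4). Outcomes that survive $D$ generations have total absolute weight at most $2e^{-\beta D}$. So the finite outcomes have total weight 1.

A *constellation* $O$ is a finite outcome with its root forgotten. It is a $K$-tree made of clusters joined by *links*, which are the paths of the jumps. A link joins two ports and has no particle in its interior. Each port is used at most once. The weight of $O$ is
$$w(O)=\prod_{\text{clusters }C}w'(C)\prod_{\text{links}}\frac{\Gamma(\text{length})}{\rho(x,c)\,\rho(x',c')} .\tag{3.5}$$
Here $(x,c)$ and $(x',c')$ are the ports of the link, and $w'(C)>0$ is $w(C)$ with each port factor replaced by $\rho$. This weight does not depend on which particle is the root. Write $|O|$ for the number of particles. Summing (3.4) over the literals of $K$ gives
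$$\sum_O|w(O)|\,e^{\beta|O|}\le4Q.\tag{3.6}$$

**Step 3: cancellation.** Mark finitely many variable nodes of $\mathbb T_u$, including the root, and let $F$ be the tree they span. A path of $F$ is bare if its inner nodes are unmarked and have degree 2 in $F$.

**Claim 3.4.** *The total weight of the outcomes in which all marked nodes are particles is 0 if $F$ has a bare path of length at least $\ell$ between variables. Otherwise it is $\pi(F)$.*

*Proof.* We use induction on $F$. The child constraints of the root contribute independent factors, and those outside $F$ contribute 1. Let $c$ be one in $F$.

Suppose $c$ has at least two children in $F$. No jump can lead to all the marks below $c$. So the root must take a step that includes these children, and the weight of this is the factor of $c$ in $\pi(F)$. Apply induction at the children.

Otherwise, take the longest bare path from the root through $c$ to a variable node $x'$, and let $j$ be its length. By maximality, no variable node strictly below $x'$ has all the marks of this branch at or below it. So $x'$ must become a particle. The weight $g(j)$ of this event satisfies $g(0)=1$ and
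$$g(j)=\theta g(j-1)+\sum_{i\le j}\Gamma(i)g(j-i).$$
By (3.2), $g(j)=\theta^j$ for $j<\ell$, and $g(j)=0$ otherwise. Apply induction at $x'$. ∎

Let $U'\subseteq U$ and $A\subseteq U'^\pm$. Let $N_A(O)$ count the particles that represent literals of $A$. By (3.6), the function
$$\Psi_A(z)=\sum_Ow(O)\big(z^{N_A(O)}-1\big)$$
is analytic for $|z|<e^\beta$. For $j\ge1$, its $j$th Taylor coefficient at $z=1$ is $\sum_Ow(O)\binom{N_A(O)}j$. By Claim 3.4, this equals $\sum_F\pi(F)$. The sum runs over the $K$-trees spanned by $j$ marked nodes with literals in $A$ that have no bare path of length at least $\ell$ between variables.

The image of such an $F$, together with $U'$, is a $U'$-core. Indeed, local injectivity gives the degree condition, and a bare path in the image lifts to a bare path of $F$. This core is small, so it lies in $K(U')$.

Hence the Taylor coefficients, and with them the function $\Psi_A$, are the same whether computed in $K(U)$ or in $K(U')$.

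**Step 4: the measures.** Let $W=\sum_Ow(O)$. Define a signed Poisson superposition of constellations by
$$P_U(Y)=e^{-\mu W}\sum_{j\ge0}\frac{\mu^j}{j!}\sum_{\substack{O_1,\dots,O_j\\ \text{union of traces}=Y}}\ \prod_{i=1}^jw(O_i),$$
and put $\nu_U=P_U+\mu^2\,\mathrm{unif}_U$.

**Consistency.** The $P_U$-mass of $\{Y:Y\cap A=\emptyset\}$ is $\exp(\mu\Psi_A(0))$. These numbers determine $P_U$, so Step 3 gives consistency.

**Nonnegativity.** By (3.6), the terms of $P_U$ with more than $Q^6$ particles in total have absolute weight at most $e^{8Q-Q^2}<\mu^24^{-k}$. The uniform part of $\nu_U$ outweighs them.

Group the other terms by their clusters. The number of constellations is the number of clusters minus the number of links. By (3.5) and the exponential formula, an ordered list of clusters $C_1,\dots,C_j$ receives weight
$$e^{-\mu W}\,\frac{\mu^j}{j!}\prod_iw'(C_i)\ \sum_{\mathcal F}\ \prod_{\text{links in }\mathcal F}\frac{\Gamma(\text{length})}{\mu\,\rho(x,c)\,\rho(x',c')} .$$
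Here $\mathcal F$ ranges over the forests of links on these clusters that use each port at most once. The union of the traces does not depend on $\mathcal F$.

The empty forest contributes 1 to the inner sum. There are at most $Q^{14}$ pairs of ports. By (3.3), the possible links for one pair contribute at most $4\eta/\mu^5$ in absolute value. So the nonempty forests contribute at most $\exp(4Q^{14}\eta/\mu^5)-1<1$ in absolute value. Every group therefore has positive weight.

**Value.** For $U=X_c$ the core is a star, so there are no jumps. Then $W\le2(\theta^2+4\theta\mu+t\mu^2)\le2+5\mu$. The mass of $\nu_U$ on nonempty sets is at most $\mu W+\mu^2\le2\mu(1+3\mu)$. The sets $c$ and $-c$ receive at least $2\mu\theta^2e^{-\mu W}\ge2\mu(1-5\mu)$. The ratio is at least $1-8\mu\ge1-\delta$.

**Linking.** If $K(T)$ has an isolated node, then $\tilde{\mathbb E}_H\chi_T=0$ by $(*)$. By monotonicity, $K(U)$ has no isolated node when $U$ is active. Now apply Lemma 3.3(b). This completes the proof of Theorem 3.2. ∎

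## 4 LP-hardness of Vertex Cover

### 4.1 From local solutions to arbitrary inequalities

We use the hypercontractive inequality [19, Theorem 9.21]: a polynomial $f$ of degree at most $j$ on the uniform cube satisfies $\|f\|_s\le s^{j/2}\|f\|_2$ for every $s\ge2$. Fix $s=M^{1/5}$.

**Lemma 4.1.** *Given a $k$-local solution, put $\Phi_H=\tilde{\mathbb E}_H+\delta\,\mathbb E$. Let $b:\{\pm1\}^X\to\mathbb R_{>0}$ satisfy $\max b\le e^s\min b$. Then*
$$\Pr\big[\Phi_H[b]<0\big]\le M^{-k/10}.$$

*Proof.* Suppose not.

*Conditioning.* For $|J|\le2k$ and $\sigma\in\{\pm1\}^J$, let $1_\sigma$ be the indicator of $y|_J=\sigma$. Let $\mathcal B(\sigma)$ be the event that $J$ is active and $\Phi_H[1_\sigma b]<0$. Choose $(J,\sigma)$ to maximize $M^{|J|}\Pr[\mathcal B(\sigma)]$, and write $\mathcal B=\mathcal B(\sigma)$.

The choice $J=\emptyset$ shows that the maximum exceeds $M^{-k/10}$. By (P3), it is at most $M^{-|J|}$. Therefore
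$$|J|\le k/10,\qquad\Pr[\mathcal B]\ge M^{-k/5}.\tag{4.1}$$

For $S\subseteq X\setminus J$ with $1\le|S|\le k$, put
$$a_H(S)=\frac{\tilde{\mathbb E}_H[1_\sigma\chi_S]}{|\tilde{\mathbb E}_H1_\sigma|+\delta2^{-|J|}} .$$
Suppose that $\mathcal B$ holds and $a_H(S)\ne0$. Then $\tilde{\mathbb E}_H\chi_T\ne0$ for some $T$ with $S\subseteq T\subseteq J\cup S$, so $J\cup S$ is active. Also $\Phi_H[1_{\sigma'}b]<0$ for some extension $\sigma'$ of $\sigma$ to $J\cup S$. So one of $2^{|S|}$ events $\mathcal B(\sigma')$ holds. By maximality,
$$\Pr[a_H(S)\ne0\mid\mathcal B]\le(2/M)^{|S|}.$$

By (P1), always $|a_H(S)|\le2^{|J|}/\delta\le2^{k/5}$. If $\tilde{\mathbb E}_H$ is positive on $J\cup S$, then $|a_H(S)|\le1$. So for $|S|\le k/2$, (P4) and (4.1) bound the conditional second moment of $a_H(S)$ by $(2/M)^{|S|}+2^{2k/5}M^{-4k/5}$. For $|S|>k/2$ it is at most $(4/M)^{|S|}$. In both cases,
$$\mathbb E_H[a_H(S)^2\mid\mathcal B]\le M^{-|S|/2}.\tag{4.2}$$

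*Fourier expansion.* Let $g$ be the restriction of $b$ to $y|_J=\sigma$, scaled to have mean 1. Then $0<g\le e^s$, so $\|g\|_{s/(s-1)}\le e$. Its degree-$j$ part $g_j$ satisfies $\|g_j\|_2^2=\mathbb E[gg_j]\le e\|g_j\|_s$. Hence $\|g_j\|_2\le es^{j/2}$. For $1\le j\le k$ define
$$Z_j(H)=\sum_{|S|=j}\hat g(S)a_H(S),\qquad V_j(H)=\Big(\sum_{|S|=j}\hat g(S)^2a_H(S)^2\Big)^{1/2}.$$

If $\tilde{\mathbb E}_H$ is positive on $J$, then $\Phi_H[1_\sigma b]$ is a positive multiple of $1+\sum_jZ_j(H)$. By (P4) and (4.1), this positivity holds with probability $1-o(1)$ given $\mathcal B$. We obtain a contradiction by showing that also $\sum_j|Z_j|<1$ with probability $1-o(1)$ given $\mathcal B$.

*Random signs.* Let $\xi$ be a uniformly random sign change that equals 1 on $J$. By (P2), $Z_j(\xi H)$ is a polynomial of degree $j$ in $\xi$ with 2-norm $V_j(H)=V_j(\xi H)$. Since $\xi H$ has the same distribution as $H$, hypercontractivity and Markov's inequality give
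$$\Pr\big[|Z_j|>es^{j/2}V_j\big]\le e^{-s}.$$
We have $ke^{-s}M^{k/5}=o(1)$. So, given $\mathcal B$, with probability $1-o(1)$ all $j$ satisfy $|Z_j|\le es^{j/2}V_j$. Finally, (4.2) gives $\mathbb E_H[V_j\mid\mathcal B]\le es^{j/2}M^{-j/4}$, and hence
$$\mathbb E_H\Big[\sum_jes^{j/2}V_j\ \Big|\ \mathcal B\Big]\le e^2\sum_{j\ge1}(sM^{-1/4})^j=o(1).$$
Markov's inequality completes the proof. ∎

### 4.2 Hardness for vertex cover

**Definition 4.2 (host graph).** The vertices of $G(q,t)$ are the $2^tq^2$ constraints. Two are adjacent if, as partial assignments, they disagree on some variable.

**Theorem 4.3.** *If a $k$-local solution exists, then every LP relaxation of vertex cover on $G(q,t)$ with gap at most $2-13\delta$ for 0/1 costs has size at least $M^{k/10}$.*

*Proof.* For $y\in\{\pm1\}^X$, the vertices that $y$ does not extend form a cover $U_y$. The members of an independent set have a common extension, so every cover contains some $U_y$.

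For a good $H$, give cost 1 to the vertices $\pm c$ with $c\in H$, and cost 0 to all others. Then $U_y$ costs $|H|(2-\mathrm{Val}_H(y))$. By (G1), the LP minimum is at least
$$|H|\,\frac{2-\delta}{2-13\delta}\ge|H|(1+6\delta).$$

Suppose the LP has size $R<M^{k/10}$. Let $h_i(y)\ge0$ be the slack of its $i$th inequality at $x^{U_y}$. Discard the functions that are identically zero, and scale the others to have mean 1. They do not depend on $H$. By Farkas' lemma, for each good $H$ there are $\gamma_i\ge0$ with
$$1-6\delta-\mathrm{Val}_H=\gamma_0+\sum_{i\ge1}\gamma_ih_i.\tag{4.3}$$
The left side is at most 1. Hence $\sum_i\gamma_i\le1$ and $\gamma_i\max h_i\le1$.

Call $h_i$ *flat* if $\max h_i\le\delta e^s/2$. Lemma 4.1 applies to $h_i+\delta$ for every flat $h_i$. By a union bound, some good $H$ satisfies $\Phi_H[h_i+\delta]\ge0$ for all of them. For this $H$, every flat $h_i$ has $\tilde{\mathbb E}_Hh_i\ge-3\delta$.

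All Fourier coefficients of each $h_i$ are at most 1 in absolute value. So (P1) gives $|\tilde{\mathbb E}_Hh_i|\le(tq+1)^k$. The terms that are not flat therefore contribute at most
$$R\,(tq+1)^k\cdot\frac{2}{\delta e^{s}}\le\delta$$
in absolute value, because $k\log q=o(s)$.

Apply $\tilde{\mathbb E}_H$ to (4.3). The right side is at least $-4\delta$. By (P1), the left side is at most $-5\delta$. This is a contradiction. ∎

*Proof of Theorem 1.1.* Choose a prime $q\in[n^{1/3},2n^{1/3}]$. Let $G_n$ be the disjoint union of the graphs $G(q,t)$ for $8\le t\le3\log\log q$, padded to $n$ vertices with isolated ones.

An LP relaxation on $G_n$ gives one on each $G(q,t)$ with the same size and no larger gap. To see this, extend covers by all other vertices and extend costs by zero.

Given $\epsilon$, take the least $t$ with $13\cdot2^{3-t}\le\epsilon$. Since $1/\log n\le\epsilon\le1/2$, this $t$ is in the allowed range. We have $\mu=\Theta(\epsilon)$ and $t=\Theta(\log(1/\epsilon))$. So $\mu L$ and $\mu\ell$ are both $\Theta(\lambda)$.

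If $C_0$ is large, then $\kappa\ge10$. Theorems 3.1 and 4.3 give size at least
$$M^{\kappa t/10}=q^{\kappa/160}\ge n^{c_1\lambda}$$
for an absolute constant $c_1>0$. We take $C_0\ge1/c_1$, so this bound is at least $n$.

There is an absolute constant $C_1$ such that Theorem 3.2 applies whenever $\lambda\ge C_1\log\log n$. Theorem 4.3 then gives size at least $M^{k/10}\ge2^k\ge2^{2^{c_2\lambda}}$, for an absolute constant $c_2>0$. For smaller $\lambda$ we have $2^{2^{\lambda/C_1}}\le n$, so the first bound suffices. Take $c_0=\min(c_1,c_2,1/C_1)$. ∎

## 5 Upper Bounds

The matching upper bound is not new. We include the argument of Bar-Yehuda and Even [3], with the standard compact formulation of the odd cycle inequalities (see [23]), to confirm that it holds in the present model.

**Theorem 5.1.** *Every $n$-vertex graph has an LP relaxation of size $O(n^3)$ with integrality gap $2-\Omega(\log\log n/\log n)$.*

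*Proof.* For each $z\in V$, add to (1.1) variables $p_z(v,i)$ for $v\in V$ and $i\in\{0,1\}$. Impose $p_z(z,0)=0$ and $p_z(z,1)\ge1$. For both orientations of each edge $uv$, impose
$$p_z(v,1-i)\le p_z(u,i)+x_u+x_v-1 .$$
For a vertex cover, shortest-path distances truncated at 1 satisfy these constraints. Summing them around an odd cycle $C$ gives $\sum_{v\in C}x_v\ge(|C|+1)/2$.

Let $j=O(\log n/\log\log n)$ be least with $(2j-1)^j\ge n$. We show that the gap is at most $2-1/j$.

While some odd cycle with at most $2j-1$ vertices has all costs positive, subtract its minimum cost from each of its vertices. On each subtracted cost vector, any cover pays at most $2-1/j$ times what any feasible point pays. Then put the vertices of cost zero in the cover and delete them.

On the remaining graph, (1.1) has an optimum with values in $\{0,\frac12,1\}$ [18]. Suppose the vertices of value $\frac12$ contain an independent set $I$ with at least a $1/(2j)$ fraction of their cost. The vertices of positive value outside $I$ then complete the cover, at cost at most $2-1/j$ times this optimum.

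To find $I$, work in the graph induced by the vertices of value $\frac12$. Let $B_i$ be the set of vertices at distance $i,i-2,\dots$ from a costliest vertex. For $i<j$, the set $B_i$ is independent and its neighbours lie in $B_{i+1}$. Since $(2j-1)^j\ge n$, for some $i<j$ the cost of $B_{i+1}$ is at most $2j-1$ times that of $B_i$. Add $B_i$ to $I$, delete $B_i\cup B_{i+1}$, and repeat. ∎

## 6 Discussion of Related Problems

Theorem 1.1 is tight for polynomial size, up to the constant in the lower-order term. We do not prove tightness for larger sizes. For quasi-polynomial size, the best gap is $2-\epsilon$ with $\epsilon$ between $\Omega(\log\log n/\log n)$ and $O((\log\log n)^2/\log n)$.

The theorem cannot extend to SDPs, because of the relaxation in [13]. We have not addressed the results of [4] on independent set or on vertex cover in hypergraphs.

## References

1. S. Arora, B. Bollobás, L. Lovász, I. Tourlakis. Proving integrality gaps without knowing the linear program. *Theory Comput.* 2, 2006.
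2. N. Bansal, S. Khot. Optimal long code test with one free bit. *FOCS* 2009.
3. R. Bar-Yehuda, S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Ann. Discrete Math.* 25, 1985.
4. A. Bazzi, S. Fiorini, S. Pokutta, O. Svensson. No small linear program approximates vertex cover within a factor $2-\epsilon$. *Math. Oper. Res.* 44, 2019. arXiv:1503.00753.
5. G. Braun, S. Pokutta, D. Zink. Inapproximability of combinatorial problems via small LPs and SDPs. *STOC* 2015.
6. J. Brown-Cohen, P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. arXiv:1911.02911.
7. S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *FOCS* 2013.
8. M. Charikar, K. Makarychev, Y. Makarychev. Integrality gaps for Sherali–Adams relaxations. *STOC* 2009.
9. W. F. de la Vega, C. Kenyon-Mathieu. Linear programming relaxations of Maxcut. *SODA* 2007.
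10. U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43, 1996.
11. M. Ghosh, M. Tulsiani. From weak to strong LP gaps for all CSPs. arXiv:1608.00497.
12. M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. *STOC* 2015.
13. G. Karakostas. A better approximation ratio for the vertex cover problem. *ACM Trans. Algorithms* 5, 2009.
14. J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49, 2002.
15. P. K. Kothari, A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.
16. P. K. Kothari, R. Meka, P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *STOC* 2017. arXiv:1610.02704.
17. B. Monien, E. Speckenmeyer. Ramsey numbers and an approximation algorithm for the vertex cover problem. *Acta Inform.* 22, 1985.
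18. G. L. Nemhauser, L. E. Trotter. Vertex packings: structural properties and algorithms. *Math. Program.* 8, 1975.
19. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
20. OpenAI. The factor-two hardness threshold for vertex cover. Preprint, github.com/openai/math, 2026.
21. N. Pelleriti, S. Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.
22. G. Schoenebeck, L. Trevisan, M. Tulsiani. Tight integrality gaps for Lovász–Schrijver LP relaxations of vertex cover and max cut. *STOC* 2007.
23. M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43, 1991.
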